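# On the Restoration of Commutation and Anticommutation Relations of $n$-Level Quantum Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a physically realizable quantum stochastic differential equation (QSDE) with vacuum inputs, started from operators that violate the $SU(n)$ relations, restores those relations in mean square. Two conditions are always necessary: the system must be irreducible, and it must not be a series product with a unital stage. They are shown to be sufficient when the Lie algebra generated by the coupling operators is closed under adjoints and either acts irreducibly or has each non-unital simple component equal to the full special linear algebra of a tensor factor. In the first case the criterion can be read from a directed graph. For $n=2$ no assumption is needed, and the relations are restored exactly when the constant term of the QSDE is nonzero. A three-level example shows that some assumption is needed in general.

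## I. Introduction

An open $n$-level quantum system can be modelled by a bilinear QSDE for a vector $x$ of $n^2-1$ operators, with drift $A_0+Ax$. Duffaut Espinosa, Miao, Petersen, Ugrinovskii and James [1], [2] determined when such an equation preserves the commutation and anticommutation relations of $SU(n)$, and proved that physical realizability is enough. The relations therefore define an invariant set. The question taken up here is whether they are also *attractive*: if $x(0)$ violates them, does the violation die out?

For linear quantum systems it suffices that $A$ be Hurwitz. For $n$-level systems it does not. If $A_0=0$, that is, if the system is *unital*, then $x\equiv0$ is a solution that violates the anticommutation relations forever.

Restoration turns out to be equivalent to mean-square decay of the fundamental solution, which connects it to earlier work.

- Vladimirov and Petersen [3] describe the decay of two-point commutators through Lyapunov exponents for the first and second moments of that solution.
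- Syzranov, Gorshkov and Galitski [4] compute the corresponding rates for a thermal qubit. They find an additional zero rate when the upward and downward transition rates agree.
- In discrete time, the analogous property is the asymptotic completeness of Kümmerer and Maassen [5]. It has been characterized by ergodicity of an extended transition operator [6], by observability [7], and by preparability of states [8]. Theorem 1 below is a continuous-time criterion of this kind, and little novelty is claimed for it.
- An obstruction related to unitality appears in [9], and non-unitality is linked to accessibility under full unitary control in [10]. The structure theory of these QSDEs in [11] concerns subsystems decoupled from the fields, among other features.

These criteria replace one dynamical property by another. They do not describe the systems for which the property fails. The main result, Theorem 2, gives such a description under Assumption 1 on the coupling operators, for an arbitrary Hamiltonian: *an irreducible system fails to restore the relations exactly when it is a series product, in the sense of Gough and James [12], with a unital stage.* The assumption covers Spohn's condition for relaxation [13], generic couplings to two or more fields, and qubit networks with local thermal baths on any set of sites. The stage may lie anywhere in the product, and the tensor factorization that exhibits it is constructed in the proof.

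Section II develops two algebraic tools. Section III introduces the systems, the restoration property and series products. Section IV proves the main results, and Section V records what remains open.

## II. Simple Subalgebras of the Algebra of $SU(n)$

Let $\mathfrak H_1,\mathfrak H_2$ be finite-dimensional Hilbert spaces with operator algebras $M_1,M_2$. The adjoint is written $^*$, and a set closed under adjoints is called *self-adjoint*. Associative subalgebras contain the identity, $\mathcal B'$ is the commutant of $\mathcal B$, and $\operatorname{ad}a=[a,\cdot\,]$.

In this section $\mathfrak a\subset\mathfrak{sl}(\mathfrak H_1)$ is a self-adjoint simple complex Lie algebra acting irreducibly. Its compact connected group is $G$, and $\{T_i\}$ is a basis of $\mathfrak a$ with $\operatorname{Tr}(T_iT_j)=\delta_{ij}$. A *submodule* is a subspace stable under the adjoint action of $\mathfrak a$. Standard highest weight theory [14] is used freely.

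**Lemma 1.**

*i. A simple subalgebra $\mathcal B\subset M_1\otimes M_2$ stable under $\operatorname{ad}(\mathfrak a\otimes I)$ either contains $M_1\otimes I$ or commutes with it.*

*ii. Every nonzero submodule of $\mathfrak{sl}(\mathfrak H_1)$ generates the algebra $M_1$.*

*Proof:* For *i*, write $\mathfrak H_1\otimes\mathfrak H_2=U\otimes U'$, with $\mathcal B$ the operator algebra of $U$. Derivations of $\mathcal B$ are inner. Hence $a\in\mathfrak a$ acts as $\pi(a)\otimes I+I\otimes\pi'(a)$ with traceless terms, and $\pi,\pi'$ are representations of $\mathfrak a$.

Suppose both are nonzero, and choose nontrivial irreducible subrepresentations $U_0,U_0'$. The Casimir element $\sum_iT_i^2$ is scalar on $U_0$, on $U_0'$ and on $\mathfrak H_1\otimes\mathfrak H_2$. Thus $\sum_i\pi(T_i)\otimes\pi'(T_i)$ is scalar on $U_0\otimes U_0'$. Being traceless, it vanishes there, which is impossible because both representations are faithful. So $\mathfrak a\otimes I$ lies in $\mathcal B$ or in $\mathcal B'$, and it generates $M_1\otimes I$ by Burnside's theorem.

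For *ii*, the generated algebra $\mathcal B$ and its radical $J$ are stable under $G$. The subspace $J\mathfrak H_1$ is proper and $G$-invariant, so $J=0$. The connected group $G$ fixes the central idempotents of $\mathcal B$, so $\mathcal B$ is simple by Schur's lemma. Now apply *i* with $\mathfrak H_2=\mathbb C$. ∎

The *Lindblad operator* with Hamiltonian $H$ and coupling operators $L_k$ is
$$\mathcal L(X)=i[H,X]+\sum_k\Big(L_k^*XL_k-\tfrac12\{L_k^*L_k,X\}\Big).$$
It satisfies
$$\mathcal L(XY)=\mathcal L(X)Y+X\mathcal L(Y)+\sum_k[L_k^*,X][Y,L_k],\tag{1}$$
$$\operatorname{Tr}\mathcal L(X)=\operatorname{Tr}(\Delta X),\qquad \Delta=\sum_k[L_k,L_k^*].\tag{2}$$

The next lemma extracts a zero-temperature generator from any nonzero $\Delta$, and then rank-one maps from that generator. The tensor in (3) is the one in Drinfeld's coproduct for the Yangian [15].

**Lemma 2.** *Let $\mathcal L_1$ be a Lindblad operator on $M_1$, with any Hamiltonian and with coupling operators $a_k\in\mathfrak a$ such that $\sum_k[a_k,a_k^*]\ne0$. Let $\mathfrak B$ be the algebra of linear maps on $M_1$ generated by $\mathcal L_1$ and $\operatorname{ad}\mathfrak a$. Then the linear functionals vanishing at $I$ have a spanning set $\mathcal F$ such that, for each $\varphi\in\mathcal F$, the algebra $\mathfrak B$ contains*
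$$X\mapsto\varphi(X)I\qquad\text{and}\qquad X\mapsto\varphi(X)Z_\varphi$$
*for some traceless $Z_\varphi\neq0$.*

*Proof: Step 1: a zero-temperature generator.* Define $\mathcal D_\tau$, linearly in $\tau\in\mathfrak a\otimes\mathfrak a$, by $\mathcal D_{u\otimes w}(X)=uXw-\frac12\{uw,X\}$. Let
$$\mathcal R=\{\tau:\ \mathcal D_\tau\in\mathfrak B+\operatorname{ad}M_1\}.$$
This is a submodule of $\mathfrak a\otimes\mathfrak a$. It contains all symmetric tensors, since $\mathcal D_{u\otimes u}=-\frac12(\operatorname{ad}u)^2$. It also contains $\sum_ka_k^*\otimes a_k$, and hence $\sum_k(a_k\otimes a_k^*-a_k^*\otimes a_k)$.

The operator $C=\sum_i\operatorname{ad}T_i\otimes\operatorname{ad}T_i$ differs by a scalar from half the Casimir operator of $\mathfrak a\otimes\mathfrak a$, so it preserves $\mathcal R$. Moreover,
$$C(u\otimes w-w\otimes u)=\sum_iT_i\otimes[[u,w],T_i].$$
Indeed, by the Jacobi identity, the trace pairing of either side with $y\otimes z\in\mathfrak a\otimes\mathfrak a$ is $\operatorname{Tr}([[u,w],y]z)$. Therefore
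$$\sum_iT_i\otimes[h,T_i]\in\mathcal R\tag{3}$$
for $h=\sum_k[a_k,a_k^*]\neq0$. The elements $h$ satisfying (3) form an ideal, so (3) holds for all $h\in\mathfrak a$.

Fix a self-adjoint Cartan subalgebra, and positive root vectors $E_\beta$ with $\operatorname{Tr}(E_\beta E_\beta^*)=1$. Choose $h$ in the Cartan subalgebra with all $\beta(h)>0$. The tensor in (3) is then $\sum_\beta\beta(h)(E_\beta^*\otimes E_\beta-E_\beta\otimes E_\beta^*)$. Adding a symmetric tensor shows that, for some $N\in M_1$,
$$\mathcal C=i\operatorname{ad}N+\sum_\beta\beta(h)\,\mathcal D_{E_\beta^*\otimes E_\beta}\in\mathfrak B .$$
The algebra $\mathfrak B$ is stable under replacing a map $\mathcal T$ by $X\mapsto\mathcal T(X^*)^*$, and under conjugation by the maximal torus of $G$. After averaging, $N$ is Hermitian and preserves each weight space $\mathfrak H^\mu$ of $\mathfrak H_1$. With $\Gamma=\sum_\beta\beta(h)E_\beta^*E_\beta$ and $K=-iN-\frac12\Gamma$,
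$$\mathcal C(X)=K^*X+XK+\sum_\beta\beta(h)E_\beta^*XE_\beta .$$

*Step 2: two simple eigenvalues.* Let $M^\gamma$ be the sum of the blocks $\operatorname{Hom}(\mathfrak H^\nu,\mathfrak H^{\nu+\gamma})$. It is preserved by $\mathcal C$, and the weight projection onto it belongs to $\mathfrak B$. The last term of $\mathcal C$ strictly lowers $\nu$, so $\mathcal C$ is block triangular. Its eigenvalues on $M^\gamma$ are therefore the sums $\bar\kappa+\kappa'$, with $\kappa,\kappa'$ eigenvalues of $K$ on $\mathfrak H^{\nu+\gamma},\mathfrak H^\nu$. The real part of an eigenvalue of $K$ is the expectation of $-\Gamma/2$ in a unit eigenvector.

Let $v$ be a unit highest weight vector, and put $\omega(X)=\langle v,Xv\rangle$. Since $\ker\Gamma=\mathbb Cv$, zero is an algebraically simple eigenvalue on $M^0$. Its right and left eigenvectors are $I$ and $\omega$. Taking the spectral projection gives
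$$\big(X\mapsto\omega(X)I\big)\in\mathfrak B.\tag{4}$$

Next let $\alpha$ be a simple root with $E_\alpha^*v\ne0$. Take $\alpha(h)=\epsilon$, and let the other simple roots take the value $1$ at $h$. The nonzero vectors $v_r=(E_\alpha^*)^rv$, $0\le r\le\ell$, span their weight spaces.

Together they span the common kernel of the $E_\beta$ with $\beta\ne\alpha$. To see this, note that the kernel is stable under $E_\alpha$ and $E_\alpha^*$, and that $E_\alpha$ annihilates in it only the multiples of $v$. Consequently, on all other weight spaces $\Gamma$ has a positive lower bound independent of $\epsilon$, while
$$\Gamma v_r=\epsilon c\,r(\ell-r+1)v_r$$
for a constant $c>0$.

The block of $M^{-\alpha}$ mapping $v_r$ to $v_{r+1}$ thus contributes an eigenvalue with real part
$$-\tfrac12\epsilon c\,\big(r(\ell-r+1)+(r+1)(\ell-r)\big).$$
This equals $-\epsilon c\ell/2$ for $r=0$, and is at most $-\epsilon c\ell$ for $1\le r<\ell$. For small $\epsilon$, the eigenvalue with $r=0$ is therefore algebraically simple on $M^{-\alpha}$. Since every $E_\beta$ annihilates $v$, its left eigenvector is
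$$\varphi_\alpha(X)=\langle v_1,Xv\rangle=\omega([E_\alpha,X]).$$
Hence $\mathfrak B$ contains $X\mapsto\varphi_\alpha(X)Z_\alpha$ for some nonzero $Z_\alpha\in M^{-\alpha}$, and $Z_\alpha$ is traceless.

*Step 3: spanning.* First, $\omega$ annihilates no nonzero submodule $S\subset M_1$. If it did, then for $X\in S$,
$$\langle v,E_{\beta_1}\cdots E_{\beta_m}Xv\rangle=\omega(\operatorname{ad}E_{\beta_1}\cdots\operatorname{ad}E_{\beta_m}X)=0$$
for all $m\ge0$, and so $Xv=0$. The common kernel of $S$ is $\mathfrak a$-invariant, so it would be all of $\mathfrak H_1$.

Let $\mathcal F$ consist of the functionals $X\mapsto\varphi_\alpha(gXg^*)$, $g\in G$. Conjugation by $g$ belongs to $\mathfrak B$, so the second map in the statement is available. By the preceding paragraph, $\omega(gZ_\alpha g^*)\ne0$ for some $g$. Composing with (4) gives the first map.

Finally, let $S$ be the common kernel of $\mathcal F$. On this submodule $\omega\circ\operatorname{ad}E_\alpha=0$ for every simple root $\alpha$, including those with $E_\alpha^*v=0$. Thus $\omega|_S$ is a highest weight vector of weight zero in the dual of $S$, and is invariant. So $\omega$ annihilates the submodule $[\mathfrak a,S]$, which must vanish. Hence $S=\mathbb CI$. ∎

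## III. Open $n$-Level Quantum Systems with Arbitrary Initial Conditions

Let $n\ge2$, $M=\mathbb C^{n\times n}$ and $s=n^2-1$. Let $\lambda=(\lambda_1,\dots,\lambda_s)^T$ be the generalized Gell-Mann matrices, so that
$$\lambda_a\lambda_b=\tfrac2n\delta_{ab}I+\sum_c(if_{abc}+d_{abc})\lambda_c .$$
Following [1], put $\Theta^-(x)_{ab}=\sum_cf_{abc}x_c$ and $\Theta^+(x)_{ab}=\sum_cd_{abc}x_c$. Define the *defect* of a vector of operators by
$$\mathcal E(x)=xx^T-\tfrac2nI-i\Theta^-(x)-\Theta^+(x).$$
The commutation relations state that $\mathcal E-\mathcal E^T=0$, and the anticommutation relations that $\mathcal E+\mathcal E^T=0$.

The systems considered are
$$dx=(A_0+Ax)\,dt+\sum_{k=1}^{n_w}\big(B_{1k}x\,d\bar W_{1k}+B_{2k}x\,d\bar W_{2k}\big),\tag{5}$$
with the fields in the vacuum state $\Omega$. They are always assumed physically realizable. This means that, for some Hermitian $H$ and traceless $L_k$ in $M$, equation (5) is the case $x=j_t(\lambda)$ of
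$$dj_t(X)=j_t(\mathcal LX)\,dt+\sum_k\big(j_t([X,L_k])\,dW_k^*+j_t([L_k^*,X])\,dW_k\big).\tag{6}$$
Here $W_k=\frac12(\bar W_{1k}+i\bar W_{2k})$, and $j_t(X)=U_t^*(X\otimes I)U_t$ with $U_t$ unitary [16]. By (2),
$$\Delta=\tfrac n2A_0^T\lambda .$$

The system is *unital* if $A_0=0$. It is *irreducible* if no orthogonal projection other than $0$ and $I$ commutes with $H$ and all $L_k$.

Expand $j_t(\lambda_a)=\sum_b\lambda_b\otimes\Phi_{ab}(t)+I\otimes\eta_a(t)$. The field operators $\Phi_{ab}(t)$ are self-adjoint and bounded uniformly in $t$. Let $\xi$ be any vector of $s$ bounded self-adjoint operators on any initial Hilbert space. Applying the unital linear map $\kappa:\lambda_b\mapsto\xi_b$ to the first tensor factor gives the solution of (5) that starts at $\xi$:
$$x_a(t)=\sum_b\xi_b\otimes\Phi_{ab}(t)+I\otimes\eta_a(t).$$
Substitute $\xi_b\xi_d=\mathcal E(\xi)_{bd}+\kappa(\lambda_b\lambda_d)$ in the defect of $x(t)$. Since $\mathcal E(j_t(\lambda))=0$, what remains is
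$$\mathcal E(x(t))_{ac}=\sum_{b,d}\mathcal E(\xi)_{bd}\otimes\Phi_{ab}(t)\Phi_{cd}(t).\tag{7}$$

**Definition 1.** System (5) is *restoring* if $\|\mathcal E(x(t))_{ac}\,(\psi\otimes\Omega)\|\to0$ as $t\to\infty$, for every $\xi$, every initial vector $\psi$ and all $a,c$.

A complex subspace of $M$ will be called *invariant* if it is stable under $\mathcal L$ and all $\operatorname{ad}L_k$. Let $\mathcal L_*$ be the dual of $\mathcal L$ for the trace pairing. Let $\rho$ be the stationary state obtained as the long-time average of $e^{t\mathcal L_*}(I/n)$.

**Theorem 1.** *The following are equivalent.*

*i. The system is restoring.*

*ii. $\sum_{a,b}\|\Phi_{ab}(t)\Omega\|^2\to0$.*

*iii. Every invariant subspace $\mathcal V$ with $I\notin\mathcal V$ satisfies $\mathcal V\rho=0$.*

*When they hold, the convergence in i and ii is exponential.*

*Proof:* By (7), *ii* implies *i*, with an exponential rate if *ii* has one. Conversely, take $\xi=0$ on the space $\mathbb C$. Then
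$$\sum_a\langle\Omega,\mathcal E(x(t))_{aa}\Omega\rangle=-\tfrac2n\sum_{a,b}\|\Phi_{ab}(t)\Omega\|^2,$$
so *i* implies *ii*.

For a sesquilinear form $Q$ on $M$, define
$$\mathcal GQ(X,Y)=Q(\mathcal LX,Y)+Q(X,\mathcal LY)+\sum_kQ([X,L_k],[Y,L_k]).$$
For a linear functional $\varphi$, put $\varphi_t=(\varphi\otimes\mathrm{id})\circ j_t$. By (6) and the quantum Itô formula, the form $\langle\varphi_t(X)\Omega,\varphi_t(Y)\Omega\rangle$ solves $\dot Q=\mathcal GQ$. Hence $e^{t\mathcal G}$ preserves positive semidefiniteness and is bounded in $t$.

Let $Q_0$ be the form for which the $\lambda_a$ are orthonormal and $I$ spans the kernel, and put $Q_t=e^{t\mathcal G}Q_0$. Then $I\in\ker Q_t$ and $Q_t(\lambda_a,\lambda_a)=\sum_b\|\Phi_{ab}(t)\Omega\|^2$. Thus *ii* says that $Q_t\to0$. Such convergence is exponential, because the space of forms is finite-dimensional.

Two further facts are needed.

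- By (1), the forms $Q^\sigma(X,Y)=\operatorname{Tr}(\sigma X^*Y)$ satisfy $\mathcal GQ^\sigma=Q^{\mathcal L_*\sigma}$. In particular $\mathcal GQ^\rho=0$.
- If $Q\ge0$ and $\mathcal GQ=0$, then $\ker Q$ is invariant. For $X\in\ker Q$, the equation $\mathcal GQ(X,X)=0$ puts each $[X,L_k]$ in the kernel, and then $\mathcal GQ(X,Y)=0$ does the same for $\mathcal LX$.

Suppose $\mathcal V$ violates *iii*. On $\mathcal V$ the form $Q^\rho$ is nonzero, and $Q_0\ge cQ^\rho$ for some $c>0$. By invariance, the restriction of $e^{t\mathcal G}Q$ to $\mathcal V$ depends only on that of $Q$. Positive forms on $\mathcal V$ extend to positive forms on $M$. It follows that $Q_t\ge cQ^\rho$ on $\mathcal V$ for all $t$, so *ii* fails.

Suppose instead that *ii* fails, and let $Q$ be the long-time average of $Q_t$. Then $\mathcal GQ=0$. Also $Q\neq0$, since otherwise $Q_t\le\frac12Q_0$ for some $t$, and iteration would give *ii*. As $Q_0$ is dominated by a multiple of $Q^{I/n}$, there is a least $c>0$ with $Q\le cQ^\rho$. The kernel of $cQ^\rho-Q$ is invariant and does not contain $I$. By minimality of $c$, it contains an $X$ with $Q^\rho(X,X)>0$. So *iii* fails. ∎

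Since $[j_t(\lambda_a),\lambda_c\otimes I]=\sum_b[\lambda_b,\lambda_c]\otimes\Phi_{ab}(t)$, condition *ii* also says that all two-point commutators of the physical system decay in mean square, from every initial state.

Series products are considered next. Suppose that $\mathbb C^n=\mathfrak H_1\otimes\mathfrak H_2$ and $L_k=a_k\otimes I+I\otimes b_k$, with $a_k,b_k$ traceless. Write $H=H_1\otimes I+I\otimes H_2+H_{12}$, where both partial traces of $H_{12}$ vanish. Let $\mathcal L_1,\mathcal L_2$ be the Lindblad operators of $(H_1,a_k)$ and $(H_2,b_k)$, and set
$$R=\frac1{2i}\sum_k(a_k^*\otimes b_k-a_k\otimes b_k^*).$$
Direct expansion gives
$$\begin{aligned}\mathcal L(X\otimes I)&=\mathcal L_1X\otimes I+i[H_{12}+R,X\otimes I],\\ \mathcal L(I\otimes Y)&=I\otimes\mathcal L_2Y+i[H_{12}-R,I\otimes Y].\end{aligned}\tag{8}$$
Choose an orthonormal Hermitian basis $\{p_r\}$ of $\mathfrak{sl}(\mathfrak H_1)$. Write $H_{12}+R=\sum_rp_r\otimes q_r$ and $H_{12}-R=\sum_rp_r\otimes q_r'$, where $q_r,q_r'$ are Hermitian and traceless. By (1),
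$$\begin{aligned}\mathcal L(X\otimes Y)={}&\mathcal L_1X\otimes Y+X\otimes\mathcal L_2Y+\sum_k[a_k^*,X]\otimes[Y,b_k]\\&+i\sum_r\big([p_r,X]\otimes q_rY+Xp_r\otimes[q_r',Y]\big).\end{aligned}\tag{9}$$
When $H_{12}=-R$, the system is the *series product* [12] in which the output of the first subsystem drives the second.

**Definition 2.** A system *has a unital stage* if, for some factorization $\mathbb C^n=\mathfrak K_1\otimes\mathfrak K_2\otimes\mathfrak K_3$ with $\dim\mathfrak K_2\ge2$, it is the series product of systems on $\mathfrak K_1,\mathfrak K_2,\mathfrak K_3$, in this order, and the second is unital. The outer factors may be one-dimensional.

**Lemma 3.** *A system has a unital stage if and only if there are invariant, simple, self-adjoint subalgebras $\mathcal M\subsetneq\mathcal N$ of $M$ such that $\Delta$ commutes with $\mathcal N\cap\mathcal M'$.*

*Proof:* Derivations of $M_1$ are inner, so $M_1\otimes I$ is stable under $\operatorname{ad}L_k$ exactly when $L_k=a_k\otimes I+I\otimes b_k$. By (8), it is then stable under $\mathcal L$ exactly when $H_{12}=-R$.

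Apply this first to $\mathcal N\subset M$ and then to $\mathcal M\subset\mathcal N$. Nested invariant algebras of the stated kind thus correspond to three-stage series products, with $\mathcal N\cap\mathcal M'$ the operator algebra of $\mathfrak K_2$. Finally, $\Delta$ is the sum of the traceless matrices (2) of the three stages. It commutes with $\mathcal N\cap\mathcal M'$ exactly when the middle one vanishes. ∎

## IV. Restoration of Commutation and Anticommutation Relations

Let $\mathfrak g$ be the complex Lie algebra generated by the $L_k$. Every invariant subspace is stable under $\operatorname{ad}\mathfrak g$. If $\mathfrak g$ is self-adjoint, it is the direct sum of its center and of self-adjoint simple ideals, and $\Delta\in[\mathfrak g,\mathfrak g]$. A simple ideal is called *active* if the component of $\Delta$ in it is nonzero.

**Assumption 1.** The algebra $\mathfrak g$ is self-adjoint, and at least one of the following holds.

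(a) $\mathfrak g$ acts irreducibly on $\mathbb C^n$.

(b) Each active ideal equals $\mathfrak{sl}(\mathfrak H_1)\otimes I$ for some factorization $\mathbb C^n=\mathfrak H_1\otimes\mathfrak H_2$, which may depend on the ideal.

A thermal field is represented by two vacuum fields with couplings $\sqrt{N+1}\,L$ and $\sqrt N\,L^*$, $N>0$. Self-adjointness is therefore automatic when all fields are at positive temperature. Case (a) includes Spohn's condition [13] that the span of the $L_k$ be self-adjoint with trivial commutant. Case (b) allows parts of the system that are coupled to no field.

In both cases, an active ideal determines a factorization in which it is $\mathfrak a\otimes I$, with $\mathfrak a$ as in Section II. The complementary ideal has the form $I\otimes\mathfrak b$. Thus (9) applies with $a_k\in\mathfrak a$, $b_k\in\mathfrak b$ and $\sum_k[a_k,a_k^*]\neq0$. The proof of the main theorem rests on the following way of building new invariant subspaces.

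**Lemma 4.** *Under Assumption 1, fix an active ideal and its factorization. Let $\mathcal V$ be an invariant subspace, and put*
$$\mathcal V_2=\operatorname{span}\{(\varphi\otimes\mathrm{id})Z:\ Z\in\mathcal V,\ \varphi(I)=0\}\subset M_2 .$$
*Then $I\otimes\mathcal V_2\subset\mathcal V$, and $M_1\otimes\mathcal V_2$ is invariant.*

*Proof:* It is shown first that

(∗) $I\otimes\mathcal V_2\subset\mathcal V$, and $\mathcal V_2$ is spanned by matrices $Y$ such that $X\otimes Y\in\mathcal V$ for some traceless $X\ne0$.

In case (a), $\mathfrak b$ is semisimple or zero and acts irreducibly on $\mathfrak H_2$. Average the map (9) under conjugation by the compact group of $\mathfrak b$. The result still preserves $\mathcal V$. By Schur's lemma, $b_k,q_r,q_r'$ average to zero and $H_2$ to a scalar. The result is therefore
$$\mathcal L_1\otimes\mathrm{id}+\mathrm{id}\otimes\mathcal D_\tau$$
for an invariant tensor $\tau\in\mathfrak b\otimes\mathfrak b$. Such a tensor is symmetric, so $\mathcal D_\tau$ is a combination of maps $(\operatorname{ad}b)^2$ with $b\in\mathfrak b$. Hence $\mathcal L_1\otimes\mathrm{id}$ preserves $\mathcal V$, and so does $\mathfrak B\otimes\mathrm{id}$. Lemma 2 now gives (∗).

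In case (b), $M_1=\mathbb CI\oplus\mathfrak a$ is a sum of two inequivalent irreducible modules. Hence
$$\mathcal V=(I\otimes\mathcal V_0)\oplus(\mathfrak a\otimes\mathcal V_2)$$
for some $\mathcal V_0$, and only $\mathcal V_2\subset\mathcal V_0$ needs proof. By (2), there is an $r$ for which the real number $c=\operatorname{Tr}(\mathcal L_1p_r)$ is nonzero. Let $\theta=i\operatorname{ad}q_r'$. Equation (8), and the partial trace of (9) with $X=p_r$, give
$$\theta\mathcal V_0\subset\mathcal V_2,\qquad(c+\theta)\mathcal V_2\subset\mathcal V_0 .$$
So $\theta(c+\theta)$ preserves $\mathcal V_2$. The map $\theta$ is diagonalizable with imaginary spectrum, and $z\mapsto z(c+z)$ is injective on the imaginary axis. Thus $\theta$ is a polynomial in $\theta(c+\theta)$ and also preserves $\mathcal V_2$. Since $c+\theta$ is invertible, $\mathcal V_2=(c+\theta)\mathcal V_2\subset\mathcal V_0$. This proves (∗).

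Now $\mathcal V_2$ is stable under $\operatorname{ad}\mathfrak b$ by its definition. It is stable under each $\operatorname{ad}q_r'$ by (∗) and (8). By (9), it remains to show stability under $\mathcal L_2$ and under left multiplication by each $q_r$.

Take $Y$ as in (∗). The set $S$ of traceless $X$ with $X\otimes Y\in\mathcal V$ is a nonzero submodule. For $X\in S$ and $\varphi(I)=0$, apply $\varphi\otimes\mathrm{id}$ to (9). Dropping the terms already known to lie in $\mathcal V_2$ leaves
$$\varphi(X)\,\mathcal L_2Y+i\sum_r\varphi([p_r,X])\,q_rY\in\mathcal V_2.\tag{10}$$

Suppose the coefficient vectors $\big(\varphi(X),(\varphi([p_r,X]))_r\big)$ did not span their ambient space. Then there would be a scalar $z$ and a traceless $p$, not both zero, with $[p,X]=zX$ for all $X\in S$. By Lemma 1, $S$ generates $M_1$, so $M_1$ would be spanned by eigenvectors of $\operatorname{ad}p$ with eigenvalues among $0,z,2z,\dots$, and $z$ would occur. Since $\operatorname{ad}p$ has trace zero, this forces $z=0$ and then $p=0$, a contradiction.

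Therefore (10) places $\mathcal L_2Y$ and every $q_rY$ in $\mathcal V_2$. ∎

**Theorem 2.** *Every restoring system is irreducible and has no unital stage. Under Assumption 1 the converse holds, for any Hamiltonian.*

*Proof:* If a nontrivial projection $P$ commutes with $H$ and all $L_k$, then $\mathbb C(I-2P)$ is invariant. If there is a unital stage, then
$$\operatorname{End}(\mathfrak K_1)\otimes\mathfrak{sl}(\mathfrak K_2)\otimes I$$
is invariant, by (2) and by (9) for the first two stages, where $q_r=0$. Each of these subspaces omits $I$ and contains an invertible matrix. By Theorem 1, the system is not restoring in either case.

Conversely, let Assumption 1 hold, and let the system be irreducible but not restoring. A unital stage will be constructed.

*Step 1: there is a nonzero self-adjoint invariant subspace omitting $I$.* Let $P$ be the projection onto $\ker\rho$. The subspace $\ker Q^\rho=\{X:X\rho=0\}$ is invariant and contains $P$. Hence $Pa\rho=0$ for all $a\in\mathfrak g$. As $\mathfrak g$ is self-adjoint, $P$ commutes with $\mathfrak g$. Then $\mathcal LP=i[H,P]$, which gives $PH\rho=0$ and $[H,P]=0$. By irreducibility, $\rho>0$.

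If $\mathcal LX=0$, then $\mathcal GQ^\rho(X,X)=0$ gives $[X,L_k]=0$ for all $k$. So $X$ commutes with $\mathfrak g$, then with $H$, and is scalar. Consequently, the long-time average of $e^{t\mathcal L}X$ is $\operatorname{Tr}(\rho X)I$ for every $X\in M$.

Theorem 1 supplies a nonzero invariant subspace $\mathcal V$ omitting $I$. By the last observation, $\operatorname{Tr}(\rho X)=0$ on $\mathcal V$. The subspace $\mathcal V+\mathcal V^*$ is invariant and has the same property, so it too omits $I$.

*Step 2: every invariant self-adjoint subalgebra is simple.* A central projection $P$ of such an algebra is annihilated by its derivations, and so commutes with $\mathfrak g$. Then $\mathcal LP=i[H,P]$ lies in the algebra and commutes with $P$. This forces $[H,P]=0$, so $P$ is $0$ or $I$.

*Step 3: an extremal subspace.* For a subspace $\mathcal V$ as in Step 1, define its multiplier algebra
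$$\mathcal M=\{u\in M:\ u\mathcal V+\mathcal Vu\subset\mathcal V\}.$$
It is self-adjoint. For $u\in\mathcal M$, $X\in\mathcal V$ and $a\in\mathfrak g$,
$$[a,u]X=[a,uX]-u[a,X],$$
$$\mathcal L(u)X=\mathcal L(uX)-u\mathcal L(X)-\sum_k[L_k^*,u][X,L_k].$$
These identities and their analogues for $Xu$ show that $\mathcal M$ is invariant.

Choose $\mathcal V$ so that $\dim\mathcal M$ is as large as possible. Let $\mathcal N$ be the algebra generated by $\mathcal M$ and $\mathcal V$. It is self-adjoint, and invariant by (1). Both algebras are simple by Step 2. They are distinct, since otherwise $\mathcal V$ would be a nonzero proper ideal of $\mathcal M$.

*Step 4: every active ideal lies in $\mathcal M$ or commutes with $\mathcal N$.* Fix an active ideal and its factorization, and suppose $M_1\otimes I\not\subset\mathcal M$. By Lemma 1, $\mathcal M\subset I\otimes M_2$. Multiplication by $\mathcal M$ on either side then preserves $M_1\otimes\mathcal V_2$, as does multiplication by $M_1\otimes I$.

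The subspace $M_1\otimes\mathcal V_2$ is self-adjoint. By Lemma 4, it is invariant and omits $I$. Its multiplier algebra is strictly larger than $\mathcal M$, so the choice of $\mathcal V$ forces $\mathcal V_2=0$. Thus $\mathcal V$, and with it $\mathcal N$, lies in $I\otimes M_2$, as claimed.

Finally, $\Delta$ lies in the sum of the active ideals. By Step 4 it commutes with $\mathcal N\cap\mathcal M'$, and Lemma 3 gives a unital stage. ∎

In case (a) the criterion can be made explicit. Write $\mathbb C^n=\mathfrak H_1\otimes\dots\otimes\mathfrak H_m$, where the $j$-th simple ideal of $\mathfrak g$ acts irreducibly on the *site* $\mathfrak H_j$. Let $M_j\subset M$ be the operator algebra of that site, and call the site active if its ideal is. For $i\neq j$, draw an edge $i\to j$ when $\mathcal L(M_j)$ does not commute with $M_i$. This means that the drift of some variable of site $j$ involves site $i$. Thus $A$ determines the edges and $A_0$ determines the active sites.

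**Corollary 1.** *Let $\mathfrak g$ be self-adjoint and act irreducibly. The system is restoring if and only if every strongly connected component of this graph contains an active site. If $\mathfrak g$ is also simple, as it must be when $n$ is prime, the system is restoring if and only if $A_0\ne0$.*

*Proof:* The system is irreducible. By Lemma 1, every invariant simple subalgebra has the form $M_S=\bigotimes_{j\in S}M_j$. By (1), $M_S$ is invariant exactly when no edge enters $S$ from outside. Lemma 3 thus identifies a unital stage with two such sets $S\subsetneq S'$ for which $S'\setminus S$ has no active site.

The difference $S'\setminus S$ is a union of strongly connected components. Conversely, given a component $C$ with no active site, take for $S'$ the sites from which $C$ can be reached, including those of $C$, and put $S=S'\setminus C$. ∎

The next corollary applies, for instance, to any spin network in which a single qubit has couplings $\sqrt{N+1}\,\sigma_-$ and $\sqrt N\,\sigma_+$ with $N>0$.

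**Corollary 2.** *If $\mathfrak g=\mathfrak{sl}(\mathfrak H_1)\otimes I$ and $A_0\neq0$, then the system is restoring if and only if $A$ is Hurwitz.*

*Proof:* Necessity follows from Theorem 1, since the vacuum expectation of $\Phi(t)$ is $e^{tA}$. If $A$ is Hurwitz, then $\ker\mathcal L=\mathbb CI$, so the system is irreducible.

Suppose it has a unital stage. By Lemma 1, $M_1\otimes I$ lies in the operator algebra of one of the three stages. This is not the middle stage, because $\Delta\neq0$. The middle stage therefore has zero coupling operators. A rank-one eigenprojection of its Hamiltonian then commutes with $H$ and all $L_k$, a contradiction. Theorem 2 completes the proof. ∎

In case (a), $A$ is always Hurwitz, because the argument of Step 1 shows that an eigenvector of $\mathcal L$ with imaginary eigenvalue commutes with $\mathfrak g$. The following example shows that this, even together with $A_0\neq0$, does not imply restoration.

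**Example 1.** Take two qubits with $H=c\,\sigma_z\otimes\sigma_z$, $c\in\mathbb R$, and coupling operators
$$\sqrt2\,\sigma_-\otimes I,\quad\sigma_+\otimes I,\quad I\otimes\sigma_-,\quad I\otimes\sigma_+,\quad\sigma_z\otimes I+iI\otimes\sigma_z .$$
Case (a) holds, only the first qubit is active, and $R=\sigma_z\otimes\sigma_z$. By (8), the edge $2\to1$ is present unless $c=-1$, and the edge $1\to2$ is present unless $c=1$. The system is restoring exactly when $c\neq\pm1$. □

For a single qubit, Assumption 1 can be dropped.

**Theorem 3.** *A physically realizable two-level system is restoring if and only if $A_0\ne0$.*

*Proof:* Necessity is part of Theorem 2. Let $A_0\neq0$, so that some coupling operator $L$ is not normal. For $n=2$ one has $\Theta^+=0$, and [1, Theorem 2] gives
$$A+A^T=-\sum_{i,k}B_{ik}B_{ik}^T .$$
No nonscalar Hermitian matrix commutes with $L$, so the right side is negative definite. Hence $A$ is Hurwitz, $\rho$ is the only stationary state, and $e^{t\mathcal L}X\to\operatorname{Tr}(\rho X)I$.

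Let $\mathcal V$ be invariant with $I\notin\mathcal V$. Its annihilator $\mathcal V^\perp$ for the trace pairing contains $\rho$ and is stable under $\mathcal L_*$ and all $\operatorname{ad}L_k$. It therefore contains $Z=[L,\rho]$, which is nonzero because $\rho\ne I/2$. So $\dim\mathcal V\le2$.

If $\rho=uu^*$ is pure, invariance of $\ker Q^\rho$ makes $u$ an eigenvector of $L$. Then $Z=uw^*$ with $0\ne w\perp u$. Since $uu^*$ and $uw^*$ annihilate $\mathcal V$, it follows that $\mathcal V\rho=0$.

If $\rho>0$, both nonzero dimensions of $\mathcal V$ can be excluded.

- Suppose $\dim\mathcal V=2$. Then $Z$ spans the traceless part of $\mathcal V^\perp$, so it is an eigenvector of $\mathcal L_*$ and of all $\operatorname{ad}L_k$. Hence $\operatorname{Tr}Z^2=-\operatorname{Tr}(\rho[L,Z])$ is a multiple of $\operatorname{Tr}(\rho Z)=0$, and $Z=uw^*$ has rank one. The eigenvector equations make $u$ an eigenvector of every $L_k$, and then of $-iH-\frac12\sum_kL_k^*L_k$. So $uu^*$ is stationary, contradicting uniqueness.
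- Suppose $\mathcal V=\mathbb CX\neq0$, with $\mathcal LX=\nu X$ and $[X,L_k]=\mu_kX$. By (1), $\mathcal L(X^*X)=(2\operatorname{Re}\nu+\sum_k|\mu_k|^2)X^*X$. Pairing with $\rho$ shows that the coefficient vanishes, so $X^*X$ is a nonzero scalar. Then $2\mu_k=\operatorname{Tr}(X^{-1}[X,L_k])=0$, and so $\operatorname{Re}\nu=0$. This is impossible because $A$ is Hurwitz.

Thus condition *iii* of Theorem 1 holds. ∎

Already for $n=3$, the converse in Theorem 2 fails if nothing is assumed about $\mathfrak g$.

**Example 2.** Take one field, with
$$L=e_2e_2^*+(e_1+e_2)e_3^*,\qquad H=\tfrac i2(e_2e_3^*-e_3e_2^*).$$
The scalar part of $L$ can be absorbed into $H$ without changing (6). Up to scaling, the eigenvectors of $L$ are $e_1$ and $e_2$, and neither is an eigenvector of $L^*$. So the system is irreducible and not unital. Since $3$ is prime, it has no unital stage.

With $K=-iH-\frac12L^*L$, one finds
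$$Le_1=Ke_1=0,\qquad Le_2=e_2,\qquad K^*e_2=-\tfrac12e_2 .$$
Hence $\mathcal L(X)e_1=K^*Xe_1$ and $[X,L]e_1=-LXe_1$, so the subspace $\{X:Xe_1\in\mathbb Ce_2\}$ is invariant. It omits $I$ and contains a permutation matrix. By Theorem 1, the system is not restoring. □

## V. Conclusions

Physical realizability preserves the $SU(n)$ relations but need not restore them, even when $A$ is Hurwitz and $A_0\ne0$. Under Assumption 1, the only obstructions are reducibility and a unital stage, and in their absence the defect decays exponentially in mean square. For two-level systems, the condition $A_0\ne0$ alone decides the question.

Whether the converse in Theorem 2 holds for every self-adjoint $\mathfrak g$, without (a) or (b), is not settled here. When $\mathfrak g$ is not self-adjoint, Example 2 shows that further obstructions exist.
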